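\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}_p^{n-1}}
\newcommand{\Rat}[1]{\mathscr{R}_{#1}^{(n)}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dKol}{d_{\mathrm{Kol}}}
\newcommand{\tod}{\xrightarrow[n\to\infty]{\mathrm{d}}}
\DeclareMathOperator{\prb}{\mathbb{P}}
\DeclareMathOperator{\Erw}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathbb{V}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{\bf The Maclaurin inequality through the birthday problem}
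\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fr\"uhwirth, Juhos, and Prochno proved two central limit theorems, a Berry--Esseen bound, and a moderate deviations principle for the ratios in Maclaurin's inequality. Their ratios are evaluated at a random vector whose direction follows the cone or the surface measure on the $\ell_p^n$-sphere, $1\le p<\infty$. We give short proofs of all four theorems without the theory of U-statistics. A symmetric mean is read as a probability in the birthday problem. The logarithm of the ratio of the geometric to the $k$th symmetric mean is then written exactly as an i.i.d.\ sum plus two nonnegative corrections. The argument gives the Berry--Esseen bound $C_pk/\sqrt n$ for all $k\le n$, which for fixed $k$ confirms a conjecture of those authors. For fixed $k$ it also removes their additional growth condition from the moderate deviations principle under the surface measure.
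\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

In high dimensions the inequality of arithmetic and geometric means (AM--GM) can be reversed, up to a constant, at most points of a sphere. This was observed by Gluskin and Milman~\cite{GM}, and Aldaz~\cite{Aldaz} showed that the ratio of the two means concentrates. Kabluchko, Prochno, and Vysotsky~\cite{KPV} proved a central limit theorem and a large deviations principle for this ratio on $\ell_p^n$-balls and spheres. Th\"ale~\cite{Th} added a Berry--Esseen bound and moderate deviations, and Kaufmann and Th\"ale~\cite{KT} obtained sharp large deviations.

Maclaurin's inequality interpolates between the two means. Fix $p\in[1,\infty)$, and for $x\in\R^n$ and $1\le k\le n$ put
\[
S_k(x):=\Biggl(\binom nk^{-1}\sum_{i_1<\dots<i_k}|x_{i_1}|^p\cdots|x_{i_k}|^p\Biggr)^{1/(kp)}.
\]
The inequality says that $S_1\ge S_2\ge\dots\ge S_n$, the last term being the geometric mean of the $|x_i|$. Fr\"uhwirth, Juhos, and Prochno~\cite{FJP} studied the Maclaurin ratio
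\[
\Rat{k_1,k_2}:=\frac{S_{k_2}(X^{(n)})}{S_{k_1}(X^{(n)})},\qquad k_1\le k_2,
\]
at a random vector $X^{(n)}$. They treat $S_k^{kp}$ as a U-statistic. Their proofs use the Berry--Esseen theorem for U-statistics, a moderate deviations principle for product kernels that they derive from estimates for stretched exponential sums, and a third-order expansion of Hoeffding's decomposition.

The purpose of this article is to reprove their four main theorems from the classical limit theorems for i.i.d.\ sums. Two observations make this possible.

First, if $\|x\|_p=1$, then $S_k(x)^{kp}$ is proportional to the probability that $k$ people have different birthdays when day $i$ has probability $|x_i|^p$. The first two Bonferroni inequalities then give everything we need about $S_k/S_1$.

Second, the error made in linearizing the AM--GM ratio depends only on the norm of the underlying $p$-Gaussian vector. It is therefore \emph{independent} of the Maclaurin ratio, and it costs only $O(n^{-1/2})$ in the Kolmogorov distance.

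The ingredients have precedents. The link between birthdays and elementary symmetric polynomials is classical (see, e.g., \cite{CP}), and the union bound used below is equivalent to \cite[Lemma~3.2]{FJP}. The reduction to $p$-Gaussian variables is the one in \cite{KPV,FJP}. The independence of the AM--GM ratio of a gamma sample from its mean is well known in statistics, where the exact law of that ratio has been studied~\cite{Glaser}. Absorbing a perturbation by an anti-concentration bound is a standard device; see Chen and Shao~\cite{CS} and, for smooth functions of sample means, Pinelis and Molzon~\cite{PM}. Here independence reduces that device to a few lines, and none of those results is used.

\subsection{Main results: limit theorems for the Maclaurin ratio}

Let $\mu_n$ and $\sigma_n$ be the cone and the surface probability measure on $\Sph$ (see Section~\ref{sec:measures}).

\begin{ass}\label{ass}
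We have $p\in[1,\infty)$, and for each $n$ the random vector $X^{(n)}\in\R^n$ is almost surely nonzero, with direction $X^{(n)}/\|X^{(n)}\|_p$ distributed according to $\mu_n$ or $\sigma_n$.
\end{ass}

This covers all distributions admitted in the theorems of~\cite{FJP}, among them the uniform distribution on the $\ell_p^n$-ball. For a $p$-Gaussian variable $Y_1$, that is, one with density proportional to $\ee^{-|y|^p/p}$, define
\[
m_p:=\Erw\log|Y_1|,\qquad
s_p^2:=\Var\Bigl[\log|Y_1|-\frac1p|Y_1|^p\Bigr],\qquad
\rho_p^2:=\frac14\Var\bigl[(|Y_1|^p-1-p)^2\bigr].
\]
The theorems carry the same letters as their counterparts in~\cite{FJP}.

\subsubsection{Central limit theorems and Berry--Esseen bounds}

\begin{thmalpha}\label{A}
Under Assumption~\ref{ass}, let $k\in\N$ be fixed or, more generally, let $k=k(n)=o(\sqrt n)$. Then
\[
\sqrt n\bigl(\ee^{-m_p}\Rat{k,n}-1\bigr)\tod\mathcal N(0,s_p^2).
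\]
\end{thmalpha}

The rate is measured by $\dKol(U,V):=\sup_t|\prb[U\le t]-\prb[V\le t]|$.

\begin{thmalpha}\label{B}
Under Assumption~\ref{ass} there is a constant $C_p$, depending only on $p$, such that for all $1\le k\le n$ and $Z\sim\mathcal N(0,s_p^2)$,
\[
\dKol\Bigl(\sqrt n\bigl(\ee^{-m_p}\Rat{k,n}-1\bigr),Z\Bigr)\le\frac{C_p\,k}{\sqrt n}.
\]
\end{thmalpha}

\begin{rem}
The bound stated in \cite{FJP} is $c_{k,p}\sqrt{\log n}/\sqrt n$ for fixed $k$, and \cite[Remark~1.1]{FJP} conjectures that the logarithm can be dropped. Theorem~\ref{B} confirms this. For an elementary symmetric polynomial of i.i.d.\ variables on its own, the rate $k/\sqrt n$ was found by van Es and Helmers~\cite{vEH}, under moment conditions and a restriction on the growth of $k$.
\end{rem}

\begin{cor}\label{cor1}
In the setting of Theorem~\ref{A}, $\prb[S_n(X^{(n)})\ge\ee^{m_p}S_k(X^{(n)})]\to\frac12$.
\end{cor}

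When both orders are fixed, the fluctuations are much smaller.

\begin{thmalpha}\label{C}
Under Assumption~\ref{ass}, let $k_1<k_2$ be fixed positive integers. Then
\[
\sqrt n\Bigl(\frac{np}{k_2-k_1}\bigl(\Rat{k_1,k_2}-1\bigr)+\frac p2\Bigr)\tod\mathcal N(0,\rho_p^2).
\]
\end{thmalpha}

\begin{cor}\label{cor2}
In the setting of Theorem~\ref{C}, $\prb[S_{k_2}(X^{(n)})\ge c\,S_{k_1}(X^{(n)})]\to1$ for every $c\in(0,1)$.
\end{cor}

\subsubsection{Moderate deviations}

\begin{thmalpha}\label{D}
Under Assumption~\ref{ass}, let $k\in\N$ be fixed, and let $b_n>0$ satisfy $b_n\to\infty$ and $b_n/\sqrt n\to0$. Then $\frac{\sqrt n}{b_n}\bigl(\ee^{-m_p}\Rat{k,n}-1\bigr)$ satisfies a large deviations principle at speed $b_n^2$ with good rate function $t\mapsto t^2/(2s_p^2)$.
\end{thmalpha}

\begin{rem}
In \cite{FJP}, Theorem~\ref{C} is stated for the cone measure, and Theorem~\ref{D} for the surface measure requires $b_n/\sqrt{\log n}\to\infty$.
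\end{rem}

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} states the standard results that we quote. Section~\ref{sec:proofs} contains three lemmas, followed by the proofs of the theorems and corollaries.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$ and $\Sph=\{x\in\R^n:\|x\|_p=1\}$. The letter $C$ denotes a positive constant that depends only on $p$ and may change from one occurrence to the next.

\subsection{Basics from probability and large deviations theory}

Let $a_n\to\infty$. Real random variables $U_n$ satisfy a large deviations principle (LDP) at speed $a_n$ with good rate function $I$ if $I$ has compact sublevel sets and, for all Borel sets $E$,
\[
-\inf_{E^\circ}I\le\liminf_{n\to\infty}\frac{\log\prb[U_n\in E]}{a_n}\le\limsup_{n\to\infty}\frac{\log\prb[U_n\in E]}{a_n}\le-\inf_{\overline E}I.
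\]
Two sequences $U_n$ and $V_n$ are exponentially equivalent at speed $a_n$ if $a_n^{-1}\log\prb[|U_n-V_n|>\varepsilon]\to-\infty$ for every $\varepsilon>0$. If one of them satisfies an LDP at that speed with a good rate function, then the other satisfies the same LDP \cite[Theorem~4.2.13]{DZ}.

\begin{prop}\label{iid}
Let $W_n$ be the sum of $n$ i.i.d.\ copies of a centered variable $\eta$ with variance $s^2>0$, and suppose that $\Erw\ee^{\lambda\eta}<\infty$ for all $\lambda$ near $0$.
\begin{enumerate}
\item \textup{(Berry--Esseen, \cite[XVI.5]{Feller})} For $Z\sim\mathcal N(0,s^2)$, the sequence $\sqrt n\,\dKol(W_n/\sqrt n,Z)$ is bounded.
\item \textup{(\cite[Theorem~3.7.1]{DZ})} If $b_n\to\infty$ and $b_n/\sqrt n\to0$, then $W_n/(b_n\sqrt n)$ satisfies an LDP at speed $b_n^2$ with good rate function $t^2/(2s^2)$.
\end{enumerate}
\end{prop}

\subsection{Measures on finite-dimensional $\ell_p$ spaces}\label{sec:measures}

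The cone measure $\mu_n$ is the law of the direction of a uniform point in the $\ell_p^n$-ball. The surface measure $\sigma_n$ is the normalized $(n-1)$-dimensional Hausdorff measure on $\Sph$. Let $Y_1,Y_2,\dots$ be i.i.d.\ $p$-Gaussian variables, and put $Y=(Y_1,\dots,Y_n)$ and $\Theta=Y/\|Y\|_p$.

\begin{prop}\label{rep}
\leavevmode
\begin{enumerate}
\item \textup{(\cite{SZ,RR})} The vector $\Theta$ has law $\mu_n$ and is independent of $\|Y\|_p$.
\item \textup{(\cite[Lemma~2]{NR})} The density of $\sigma_n$ with respect to $\mu_n$ is proportional to $(\sum_i|x_i|^{2p-2})^{1/2}$.
\end{enumerate}
\end{prop}

We write
\[
\xi_i:=|Y_i|^p,\qquad A_n:=\frac1n\sum_{i=1}^n\xi_i=\frac{\|Y\|_p^p}{n}.
\]
The $\xi_i$ are gamma variables with shape $1/p$ and scale $p$. Hence $\Erw\xi_1=1$, $\Erw\xi_1^2=1+p$, $\Erw\xi_1^r<\infty$ for $r>-1/p$, and
\begin{equation}\label{mgf}
\Erw\ee^{\lambda\xi_1/p}=(1-\lambda)^{-1/p},\qquad\lambda<1.
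\end{equation}

\section{Proofs}\label{sec:proofs}

\subsection{Three lemmas}

The first lemma is deterministic. For $x\in\Sph$ with nonzero coordinates put
\[
w_i:=n|x_i|^p,\qquad Q_j:=\frac1n\sum_{i=1}^nw_i^j,\qquad D_k:=n\log\frac{S_1(x)}{S_k(x)}.
\]
Maclaurin's inequality gives $D_k\ge0$. Since $Q_1=1$, the Cauchy--Schwarz inequality gives $1\le Q_2^2\le Q_3$.

\begin{lem}\label{birthday}
If $Q_2\le n/k^2$, then
\[
D_k\le kQ_2\qquad\text{and}\qquad\Bigl|D_k-\frac{k-1}{2p}(Q_2-1)\Bigr|\le\frac{k^3Q_3}{n}.
\]
\end{lem}

\begin{proof}
Draw $k$ indices independently, choosing $i$ with probability $|x_i|^p$. The probability that they are all different is
\[
\pi=k!\sum_{i_1<\dots<i_k}|x_{i_1}|^p\cdots|x_{i_k}|^p.
\]
Let $\pi_0=k!\binom nkn^{-k}$ be its value for uniform draws. Then $(S_k/S_1)^{kp}=\pi/\pi_0$, that is,
\begin{equation}\label{Dpi}
D_k=\frac n{kp}(\log\pi_0-\log\pi).
\end{equation}
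Each of the $N=\binom k2$ pairs of draws coincides with probability $Q_2/n$. Two given pairs both coincide with probability $Q_3/n^2$ if they overlap, and with probability $Q_2^2/n^2\le Q_3/n^2$ otherwise. By Bonferroni's inequalities,
\[
\frac{NQ_2}n-\frac{N^2Q_3}{n^2}\le1-\pi\le\frac{NQ_2}n\le\frac12.
\]
As $y\le-\log(1-y)\le y+y^2$ on $[0,\frac12]$, it follows that
\[
-\log\pi\le\frac{2NQ_2}n\qquad\text{and}\qquad\Bigl|\log\pi+\frac{NQ_2}n\Bigr|\le\frac{N^2Q_3}{n^2}.
\]
The same estimates hold for $\pi_0\le1$, with $Q_2$ and $Q_3$ replaced by $1$. Inserting them into~\eqref{Dpi} proves both claims.
\end{proof}

From now on $w_i$, $Q_j$, and $D_k$ are evaluated at $x=\Theta$, so that $w_i=\xi_i/A_n$. Define
\begin{gather*}
L_n:=n\Bigl(\log\frac{S_n(\Theta)}{S_k(\Theta)}-m_p\Bigr),\\
W_n:=\sum_{i=1}^n\Bigl(\log|Y_i|-m_p-\frac{\xi_i-1}p\Bigr),\qquad
T_n:=\frac np\,(A_n-1-\log A_n).
\end{gather*}
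Since $n\log\bigl(S_n(\Theta)/S_1(\Theta)\bigr)=\sum_i\log|Y_i|-\frac np\log A_n$, we have the exact identity
\begin{equation}\label{main}
L_n=W_n+T_n+D_k,\qquad T_n\ge0,\quad D_k\ge0.
\end{equation}
Here $L_n$ is a function of $\Theta$ and $T_n$ is a function of $\|Y\|_p$, so \emph{$L_n$ and $T_n$ are independent}. The summands of $W_n$ are centered and have variance $s_p^2>0$. Their moment generating function is finite for $\lambda>-1$, because $\int|y|^\lambda\ee^{-(1+\lambda)|y|^p/p}\,\mathrm dy<\infty$. Thus Proposition~\ref{iid} applies to $W_n$.

The second lemma bounds the two corrections in~\eqref{main}.

\begin{lem}\label{tails}
Let $K:=4(p+2)$. Then
\begin{align}
\prb[T_n>t]&\le2\ee^{-t}&&\text{for }t>0,\label{T}\\
\prb[D_k>kt]&\le2n\,\ee^{-t/(2p)}&&\text{for }0<t\le n/k^2,\label{D1}\\
\prb[D_k>kK]&\le C/n&&\text{for }n\ge Kk^2.\label{D2}
\end{align}
\end{lem}

\begin{proof}
Use Chernoff's bound and~\eqref{mgf} with $\lambda=1-1/a$. This bounds $\prb[A_n\ge a]$ for $a>1$, and $\prb[A_n\le a]$ for $0<a<1$, by $\exp(-\frac np(a-1-\log a))$. Taking for $a$ the two roots of $\frac np(a-1-\log a)=t$ gives~\eqref{T}.

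By Lemma~\ref{birthday}, $\prb[D_k>kt]\le\prb[Q_2>t]$ whenever $t\le n/k^2$. Independence gives $\Erw[\xi_i\mid\Theta]=w_i\Erw A_n=w_i$, so Jensen's inequality yields $\Erw\ee^{w_i/(2p)}\le\Erw\ee^{\xi_i/(2p)}\le2$. As $Q_2\le\max_iw_i$, Markov's inequality and a union bound give~\eqref{D1}.

Finally, $Q_2=A_n^{-2}\frac1n\sum_i\xi_i^2$ is at most $K$ unless $A_n<\frac12$ or $\frac1n\sum_i\xi_i^2>p+2$. Both events have probability at most $C/n$ by Chebyshev's inequality, which gives~\eqref{D2}.
\end{proof}

The third lemma disposes of the surface measure. Its first assertion is due to Naor and Romik~\cite{NR}, and finer comparisons of the two measures were given by Naor~\cite{Naor}. We include a proof of what we need.

\begin{lem}\label{surface}
Let $E_n\subseteq\Sph$ be Borel sets and let $\nu_n\in\{\mu_n,\sigma_n\}$. Then $|\nu_n(E_n)-\mu_n(E_n)|\le C/\sqrt n$. Moreover, if $a_n\to\infty$, then $a_n^{-1}\log\nu_n(E_n)$ and $a_n^{-1}\log\mu_n(E_n)$ have the same limit superior and the same limit inferior.
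\end{lem}

\begin{proof}
Put $\beta:=2-2/p\ge0$, $B_n:=\frac1n\sum_i\xi_i^\beta$, and $h_n:=B_n^{1/2}/\Erw B_n^{1/2}$. The variable $B_n^{1/2}$ is the product of $(\sum_i|\Theta_i|^{2p-2})^{1/2}$ and a function of $\|Y\|_p$. Hence Proposition~\ref{rep} gives
\[
\sigma_n(E_n)=\Erw\bigl[h_n\mathbf 1_{E_n}(\Theta)\bigr].
\]
With $v:=\Erw\xi_1^\beta$ we have $\Erw|B_n^{1/2}-v^{1/2}|\le v^{-1/2}\Erw|B_n-v|\le C/\sqrt n$. Therefore $\Erw B_n^{1/2}\to v^{1/2}>0$ and $\Erw|h_n-1|\le C/\sqrt n$, which proves the first assertion.

Let $r\ge1$. Jensen's inequality gives $\Erw B_n^r\le\Erw\xi_1^{r\beta}$. For $n\ge2pr\beta$, the AM--GM inequality followed by Jensen's inequality gives
\[
\Erw B_n^{-r}\le\bigl(\Erw\xi_1^{-r\beta/n}\bigr)^n\le\bigl(\Erw\xi_1^{-1/(2p)}\bigr)^{2pr\beta}<\infty.
\]
So every positive or negative moment of $h_n$ stays bounded as $n\to\infty$. For $\theta\in(0,1)$, H\"older's inequality yields
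\[
\sigma_n(E_n)\le\mu_n(E_n)^\theta\bigl(\Erw h_n^{1/(1-\theta)}\bigr)^{1-\theta},\qquad
\mu_n(E_n)\le\sigma_n(E_n)^\theta\bigl(\Erw h_n^{-\theta/(1-\theta)}\bigr)^{1-\theta}.
\]
Take logarithms, divide by $a_n$, and let first $n\to\infty$ and then $\theta\uparrow1$.
\end{proof}

The Maclaurin ratios depend only on the direction of $X^{(n)}$. By Lemma~\ref{surface} it therefore suffices to prove all four theorems for $X^{(n)}=\Theta$. In that case $\ee^{-m_p}\Rat{k,n}=\ee^{L_n/n}$.

\subsection{Proofs of Theorems~\ref{A}, \ref{B}, and~\ref{D}}

\begin{proof}[Proof of Theorem~\ref{D}]
Let $\varepsilon>0$ and $t_n:=\varepsilon b_n\sqrt n$. For large $n$ we have $t_n\le n/k^2$, so \eqref{main}, \eqref{T}, and~\eqref{D1} give
\[
\prb\bigl[|L_n-W_n|>(1+k)t_n\bigr]\le2\ee^{-t_n}+2n\,\ee^{-t_n/(2p)}.
\]
Both $t_n/b_n^2$ and $t_n/\log n$ tend to infinity. Hence $U_n:=L_n/(b_n\sqrt n)$ is exponentially equivalent to $W_n/(b_n\sqrt n)$ at speed $b_n^2$. By Proposition~\ref{iid}, $U_n$ satisfies the stated LDP.

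The variable in the theorem is $V_n:=(\ee^{\delta_nU_n}-1)/\delta_n$, where $\delta_n:=b_n/\sqrt n\to0$. Fix $M>0$. For large $n$, the bound $|U_n|\le M$ implies $|V_n-U_n|\le\delta_nM^2\le\varepsilon$. Thus
\[
\limsup_{n\to\infty}\frac1{b_n^2}\log\prb[|V_n-U_n|>\varepsilon]\le\limsup_{n\to\infty}\frac1{b_n^2}\log\prb[|U_n|>M]\le-\frac{M^2}{2s_p^2}.
\]
Letting $M\to\infty$ shows that $V_n$ and $U_n$ are exponentially equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{B}]
We may assume $n\ge Kk^2$, since otherwise the claim holds with $C_p=\sqrt K$. By Proposition~\ref{iid}, $\dKol(W_n/\sqrt n,Z)\le C/\sqrt n$. In particular, $W_n$ falls into any given interval of length $u$ with probability at most $C(1+u)/\sqrt n$.

Independence transfers this property to $L_n$. Let $t\in\R$ and $u\ge0$. By~\eqref{T} we have $\prb[T_n\le2]\ge\frac12$, so \eqref{main} and~\eqref{D2} give
\begin{align*}
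\tfrac12\prb[t<L_n\le t+u]&\le\prb[t<L_n\le t+u,\ T_n\le2]\\
&\le\prb[t-2-kK<W_n\le t+u]+\prb[D_k>kK]\le\frac{C(k+u)}{\sqrt n}.
\end{align*}
Using independence once more, we apply this conditionally on $T_n$, with $u=kK+T_n$. Since $W_n\le L_n$, and $\Erw T_n\le2$ by~\eqref{T}, we obtain
\begin{align*}
0\le\prb[W_n\le t]-\prb[L_n\le t]&=\prb[W_n\le t<L_n]\\
&\le\prb[t<L_n\le t+kK+T_n]+\prb[D_k>kK]\le\frac{Ck}{\sqrt n}.
\end{align*}
Consequently $\dKol(L_n/\sqrt n,Z)\le Ck/\sqrt n$.

It remains to exponentiate. Let $F$ and $\Phi$ be the distribution functions of $\sqrt n(\ee^{L_n/n}-1)$ and $Z$. For $|t|\le\sqrt n/2$ we have $F(t)=\prb[L_n/\sqrt n\le\tau]$, where $\tau:=\sqrt n\log(1+t/\sqrt n)$ satisfies $|\tau-t|\le t^2/\sqrt n\le|t|/2$. Hence
\[
|F(t)-\Phi(t)|\le\frac{Ck}{\sqrt n}+\frac{t^2\,\Phi'(t/2)}{\sqrt n}\le\frac{Ck}{\sqrt n}.
\]
This extends to $|t|>\sqrt n/2$ by the monotonicity of $F$ and $\Phi$, because $\prb[|Z|\ge\sqrt n/2]\le C/n$.
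\end{proof}

\begin{proof}[Proof of Theorem~\ref{A}]
The bound in Theorem~\ref{B} tends to zero when $k=o(\sqrt n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{C}}

By the strong law of large numbers, $Q_2$ and $Q_3$ converge almost surely to finite limits. So, almost surely, Lemma~\ref{birthday} applies to $k_1$ and $k_2$ for all large $n$ and gives
\[
n\log\Rat{k_1,k_2}=D_{k_1}-D_{k_2}=-\frac{k_2-k_1}{2p}(Q_2-1)+O(1/n),
\]
with a random implied constant. The right-hand side is bounded, so the same expansion holds for $n(\Rat{k_1,k_2}-1)$. The variable in the theorem therefore equals
\[
-\frac{\sqrt n}2\,(Q_2-1-p)+O(n^{-1/2}).
\]
Expanding the squares shows that
\[
A_n^2\,(Q_2-1-p)=\frac1n\sum_{i=1}^n\bigl((\xi_i-1-p)^2-p(1+p)\bigr)-(1+p)(A_n-1)^2.
\]
The summands are i.i.d.\ and centered, with variance $4\rho_p^2$. Moreover, $A_n\to1$ almost surely and $\sqrt n\,\Erw(A_n-1)^2=p/\sqrt n\to0$. The central limit theorem and Slutsky's theorem complete the proof. \qed

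\subsection{Proofs of the corollaries}

The event in Corollary~\ref{cor1} says that the variable in Theorem~\ref{A} is nonnegative, so its probability tends to $\frac12$. Theorem~\ref{C} implies that $\Rat{k_1,k_2}\to1$ in probability, which gives Corollary~\ref{cor2}. \qed

\begin{thebibliography}{99}

\bibitem{Aldaz} J.~M. Aldaz, Concentration of the ratio between the geometric and arithmetic means, \emph{J. Theoret. Probab.} 23 (2010), 498--508.

\bibitem{CP} M. Camarri and J. Pitman, Limit distributions and random trees derived from the birthday problem with unequal probabilities, \emph{Electron. J. Probab.} 5 (2000), no.~2.

\bibitem{CS} L.~H.~Y. Chen and Q.-M. Shao, Normal approximation for nonlinear statistics using a concentration inequality approach, \emph{Bernoulli} 13 (2007), 581--599.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

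\bibitem{vEH} A.~J. van Es and R. Helmers, Elementary symmetric polynomials of increasing order, \emph{Probab. Theory Related Fields} 80 (1988), 21--35.

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{FJP} L. Fr\"uhwirth, M. Juhos, and J. Prochno, The Maclaurin inequality through the probabilistic lens, arXiv:2312.12134 (2023).

\bibitem{Glaser} R.~E. Glaser, The ratio of the geometric mean to the arithmetic mean for a random sample from a gamma distribution, \emph{J. Amer. Statist. Assoc.} 71 (1976), 480--487.

\bibitem{GM} E. Gluskin and V. Milman, Note on the geometric-arithmetic mean inequality, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003.

\bibitem{KPV} Z. Kabluchko, J. Prochno, and V. Vysotsky, Yet another note on the arithmetic-geometric mean inequality, \emph{Studia Math.} 253 (2020); arXiv:1810.06053.

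\bibitem{KT} T. Kaufmann and C. Th\"ale, Sharpening the probabilistic arithmetic-geometric mean inequality, arXiv:2112.04340 (2021).

\bibitem{Naor} A. Naor, The surface measure and cone measure on the sphere of $\ell_p^n$, \emph{Trans. Amer. Math. Soc.} 359 (2007), 1045--1079.

\bibitem{NR} A. Naor and D. Romik, Projecting the surface measure of the sphere of $\ell_p^n$, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39 (2003), 241--261.

\bibitem{PM} I. Pinelis and R. Molzon, Optimal-order bounds on the rate of convergence to normality in the multivariate delta method, \emph{Electron. J. Stat.} 10 (2016); arXiv:0906.0177.

\bibitem{RR} S.~T. Rachev and L. R\"uschendorf, Approximate independence of distributions on spheres and their stability properties, \emph{Ann. Probab.} 19 (1991), 1311--1337.

\bibitem{SZ} G. Schechtman and J. Zinn, On the volume of the intersection of two $L_p^n$ balls, \emph{Proc. Amer. Math. Soc.} 110 (1990), 217--224.

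\bibitem{Th} C. Th\"ale (2021), reference [24] of \cite{FJP}; cited here as described there.

\end{thebibliography}

\end{document}
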